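# The Price of Insuring Against Implicit Bias: Exact Failure Exponents for Dynamic Shortlisting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-choice secretary problem with random arrival order and two groups, where the evaluator may be biased against the minority group. The bias is unknown. It may be any distortion that preserves the order within each group, only demotes minority candidates, and does not depend on the arrival order. Group labels are independent, with a known minority share $p$. Letting the number of candidates and then $k$ tend to infinity, we find all pairs $(\alpha,\beta)$ for which one algorithm misses the best candidate with probability at most $e^{-\alpha k+o(k)}$ without bias and at most $e^{-\beta k+o(k)}$ under every bias. These pairs form an explicit polygon, whose dependence on $p$ is given by a zero of a hypergeometric function.

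At this exponential scale, much of the protection against bias is free. The best possible $\beta$ is $0.232$, and for every $p$ one can have $\beta=0.15$ while keeping the optimal unbiased exponent $\alpha=1/e$. Window policies with fixed exploration periods must give up part of $\alpha$ to obtain any $\beta>0$. The whole polygon is attained by a window policy that monitors its own spending and audits the evaluator.

## 1 Introduction

### 1.1 Motivation

A recruiter who is unsure whether her evaluations are biased faces an insurance decision. She can spend shortlist slots on minority candidates who do not appear to be the best. This protects her if there is bias and wastes slots if there is none.

Li [1] models this decision as a multi-choice secretary problem. He studies a *designated slot* mechanism and a *window* mechanism, both with fixed exploration periods, and compares them through bounds and simulations. He also suggests looking at strategies that move their thresholds as they learn about the bias.

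We ask what the insurance costs when all strategies and all sizes of bias are allowed. **If an algorithm must perform to a given standard without bias, how well can it perform under the worst bias?** Theorem 2.1 answers this exactly at the level of failure exponents.

For example, asymptotically $e\ln(1/\varepsilon)$ slots are needed to reach failure probability $\varepsilon$ without bias. To leading order, the same slots can also guarantee $\varepsilon^{0.4}$ under every bias in our model. Guaranteeing $\varepsilon$ under every such bias takes asymptotically $4.311\ln(1/\varepsilon)$ slots.

### 1.2 Implicit Bias

Kleinberg and Raghavan [2] showed that reserving a finalist position can raise utility in a static model of bias, and Celis, Mehrotra and Vishnoi [3] treat rankings. In online selection, Salem and Gupta [4] represent biased evaluations by a partial order.

The closest exact results are for incomparable groups. Correa, Cristi, Dütting and Norouzi-Fard [5] find the optimal single-choice rule, and Ramsey et al. [6] solve the case of two equal pools. Benomar et al. [7] let the algorithm buy a limited number of reliable comparisons across groups. In our problem such comparisons are free, but they may be wrong.

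Our two criteria are the *consistency* and *robustness* of algorithms with predictions [8]. The idea of changing strategy after detecting bad information also comes from that literature; see Fujii and Yoshida [9]. To our knowledge, the trade-off for implicit bias has not been determined before.

### 1.3 The Secretary Problem

Gilbert and Mosteller [10] introduced the problem of including the best candidate among $k$ irrevocable selections. Its optimal thresholds for fixed $k$ are analyzed in [11, 12]. Their simple rule explores a fraction $\exp(-(k!)^{1/k})$ of the pool, which is the source of the unbiased exponent $1/e$. We claim no novelty for that constant. Our contribution is the rest of the polygon.

## 2 Theoretical Framework

### 2.1 The Model

There are $n$ strictly ranked candidates, who arrive in uniformly random order.

**Group Labels.** Each candidate is a minority candidate independently with a known probability $p\in(0,1)$. (In [1] the minority fraction is exactly $p$.)

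**The Form of the Bias.** A *bias* is a possibly randomized rule that turns the labelled true ranking into a perceived ranking, without reference to the arrival order. It preserves the order within each group. A majority candidate who is truly above a minority candidate stays above that candidate. The identity is a bias.

**The Class of Algorithms.** An algorithm sees each candidate's label and perceived rank among those seen so far. It makes at most $k$ immediate, irrevocable selections. It may be randomized and may use the whole history.

**Utility Function.** The algorithm fails if it does not select the true best candidate. Let $F_0$ be its failure probability without bias, and let $F_*\ge F_0$ be the supremum of its failure probability over all biases. A pair $0\le\beta\le\alpha$ is *achievable* if there are algorithms, one for each $k$ and $n$, with

$$\limsup_{n\to\infty}F_0\le e^{-\alpha k+o(k)},\qquad \limsup_{n\to\infty}F_*\le e^{-\beta k+o(k)}.$$

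### 2.2 Notation

Following [1], a *contender* is perceived above all earlier candidates. A *minority contender* is a minority candidate perceived above all earlier minority candidates. We call both kinds *eligible*. The true best candidate is eligible under every bias.

We write $\delta=\alpha-\beta$. For $\nu\ge e$, let $\theta_-(\nu)\le1\le\theta_+(\nu)$ be the solutions of $e^\theta=\nu\theta$. For $z>1$, let $c_p(z)$ be the largest positive zero of

$$c\longmapsto {}_2F_1(-z,\,z-1;\,c;\,1-p).$$

Lemma 3.2 shows that this zero exists. Put

$$\mu_p=\inf_{z>1}\frac{z+c_p(z)}{\ln z},\qquad \mu_*=\min_{z>1}\frac{2z-1}{\ln z}=4.311\ldots$$

The constant $\mu_*$ also governs the height of random binary search trees [13].

### 2.3 The Trade-off

**Theorem 2.1.** *For every $p\in(0,1)$ we have $e<\mu_p<\mu_*$. A pair $0\le\beta\le\alpha$ is achievable if and only if*

$$e\,\alpha\le1,\tag{1}$$

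$$\mu_*\alpha-\frac{\delta}{\theta_-(\mu_*)}\le1,\tag{2}$$

$$\mu_p\alpha-\frac{\delta}{\theta_-(\mu_p)}+\frac{\delta}{\theta_+(\mu_p)}\le1.\tag{3}$$

Section 4 proves necessity and Section 5 proves sufficiency. The case $\alpha=0$ is trivial, so we assume $\alpha>0$.

## 3 Counting Eligible Candidates

### 3.1 The Infinite Pool

We use the infinite model of Gianini and Samuels [14]. An infinite word $y$, with infinitely many labels of each kind, lists the labels in perceived order. Position $i$ arrives at time $U_i$, where the $U_i$ are independent and uniform on $(0,1)$. The *length* of a time interval $(t,t']$ means $\ln(t'/t)$.

**Lemma 3.1.** *The following hold for every word $y$.*

*(a) In an interval of length $s$, the number of contenders is $\mathrm{Poi}(s)$, and the number of eligible candidates is at most a $\mathrm{Poi}(2s)$ variable.*

*(b) The arrival times of contenders before time $t$ are independent of the arrival times of eligible candidates after $t$.*

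*If the labels are i.i.d., then (a) and (b) still hold. In addition, everything observed by time $t$ is independent of the arrival times of later contenders.*

**Proof.** Record times form a Poisson process of intensity $dt/t$. This applies to the whole pool and, independently, to each group. Every eligible candidate is a record of its own group, which gives (a).

The variables $\max(U_i,t)$ determine the contenders after $t$. Together with $y$, they also determine the eligible candidates after $t$. Given these variables, the candidates who arrived before $t$, listed in perceived order, have independent uniform times on $(0,t)$. If $y$ is i.i.d., they also have i.i.d. labels. The remaining claims follow. ∎

Markov's inequality gives, for $\nu\ge e$, real $x$, and either choice $\theta=\theta_\pm(\nu)$,

$$P\big(\mathrm{Poi}(s)\ge\nu s-x\big)\le e^{\theta x-s},\qquad P\big(\mathrm{Poi}(2s)\ge\mu_*s\big)\le e^{-s}.\tag{4}$$

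### 3.2 The Unbiased Count

Suppose the labels are i.i.d. Let $r$ be the number of majority candidates seen above the best minority candidate seen. In logarithmic time, each gap of the current ranking receives arrivals at rate 1. Thus $r$ is a Markov chain with these transitions:

- $r\to r+1$ at rate $1-p$, by an eligible arrival;
- $r\to r+1$ at rate $(1-p)r$, by an ineligible arrival;
- $r\to i$ at rate $p$ for each $0\le i\le r$, by an eligible arrival.

At any fixed time, $r$ has the law $p(1-p)^r$. Let $Y_s$ count the eligible arrivals in an interval of length $s$. We write $P^0$ and $E^0$ when the chain starts at $r=0$.

**Lemma 3.2.** *For $z>1$, the zero $c_p(z)$ exists and satisfies $p(1-p)(z-1)\le c_p(z)<z-1$. Moreover,*

$$\limsup_{s\to\infty}\frac1s\ln E z^{Y_s}=\limsup_{s\to\infty}\frac1s\ln E^0z^{Y_s}=z-1+c_p(z).$$

The proof is in Appendix A. Since $\min_{z>1} z/\ln z=e$, the bounds on $c_p(z)$ give $e<\mu_p<\mu_*$.

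The next lemma, proved in Appendix B, identifies $\mu_p$ as the rate of eligible arrivals that can be sustained for length $s$ with probability about $e^{-s}$.

**Lemma 3.3.** *(a) If $\mu>\mu_p$, there are $p'\in(0,p)$ and $\theta,C>0$ such that*

$$P(Y_s\ge\mu s-x)\le Ce^{\theta x-s}\qquad(s\ge0,\ x\in\mathbb R).$$

*This holds both when the minority probability is $p$ and when it is $p'$.*

*(b) If $0<\mu<\mu_p$, there are arbitrarily large integers $L$, each with an integer $R\ge1$, such that*

$$P^0\big(Y_L\ge\mu L,\ r\le R\text{ throughout},\ r_L=0\big)>e^{-L}.$$

## 4 The Cost of Implicit Bias

Fix algorithms that achieve $(\alpha,\beta)$. In this section the pool is finite, interview $i$ has time $i/n$, and $n$ is sufficiently large for each $k$. The *block at depth $s$* consists of the interviews with times in $(e^{-s},e^{-s+L}]$.

We need only one family of biases, the "favorites" described in [1, §7.1]. The bias $B_j$ moves the $j$ best majority candidates to the top and otherwise keeps the true order. Let $J$ be the number of minority candidates truly above the $j$th best majority candidate. The perceived ranking consists of the $j$ favorites, then these $J$ minority candidates, and then candidates with i.i.d. labels.

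### 4.1 Candidates Who Cannot Be Rejected

**Lemma 4.1.** *Fix integers $L,R\ge1$ and a block at depth $s\ge L+1$. Suppose there is no bias.*

*(a) The probability that a contender in the block is rejected is at most $e^sF_0$.*

*(b) The probability that the algorithm rejects a minority contender in the block who has at most $R$ earlier candidates above it is at most $Ce^sF_*$, where $C=C(p,L,R)$.*

**Proof.** Given the history, a contender at time $t$ is the true best with probability $t$. Summing over the interviews in the block gives (a).

For (b), use $B_j$ with $j=\lceil Re^s\rceil$. Let $H$ be a sequence of observations that ends at interview $i=tn$ in the block, with a minority contender who has $r\le R$ candidates above it.

By Markov's inequality, with probability at least $p/2$ the true best is a minority candidate and $T:=j+J\le4j/(1-p)$. Given such a true ranking, consider the event that the first $i$ interviewees include the true best, exactly $r$ favorites, and nobody else from the top $T$. As $n\to\infty$, its probability is asymptotic to

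$$\binom jr t^{r+1}(1-t)^{T-r-1}\ge c\,t,\qquad c=c(p,L,R)>0.$$

Here we used $R\le jt\le(R+1)e^L$ and $t\le1/e$.

On this event, the other $i-r-1$ interviewees have i.i.d. labels, and the order of the $i$ interviewees is uniform. So $H$ is observed with conditional probability $P(H)/(p(1-p)^r)\ge P(H)$, where $P$ is the unbiased law. When this happens, interviewee $i$ is the true best. Therefore

$$P_{B_j}(H,\ i\text{ is the true best})\ge c'e^{-s}P(H).$$

Multiply by the probability that the algorithm rejects $i$ on seeing $H$, and sum over $H$ and $i$. The left side sums to at most $F_*$. ∎

### 4.2 Exhausting the Slots Without Bias

We now construct rare runs in which more than $k$ candidates cannot be rejected. Let $I(z)=z\ln z-z+1$. A *plan* divides $[0,\alpha]$ into finitely many stages of two kinds:

- *contender stages*, each with a rate $z\ge1$ and cost $I(z)$;
- at most one *window stage*, with a rate $\mu\in(0,\mu_p)$ and cost 1.

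Let $\Gamma(u)$ be the integral of the cost over $[0,u]$. The *slack* at $u$ is $u-\Gamma(u)$.

**Lemma 4.2.** *If the slack of a plan is nonnegative throughout, and at least $\delta$ during its window stage, then the integral of its rate is at most 1.*

**Proof.** Fix a small $\eta>0$. Lay consecutive blocks from depth $(\alpha-\eta)k$ down to depth $\eta k$. The block at depth $(\alpha-\eta-u)k$ follows the stage containing $u$. As an exception, the first block is always a contender block, which changes our estimates only by constants. To block $b$ we assign an event $G_b$.

- In a contender block, $G_b$ says that at least $zL$ contenders arrive and that the last of them is a minority candidate. We *count* the contenders.
- In a window block, $G_b$ is the event of Lemma 3.3(b). We *count* the eligible candidates with at most $R$ earlier candidates above them.

Each event leaves $r=0$. So, given the past and $G_1,\dots,G_{b-1}$, the event $G_b$ has a deterministic probability $\pi_b$. Interview $i$ falls in each gap with probability $1/i$, so as $n\to\infty$ these probabilities converge to their values in the infinite pool.

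By Cramér's theorem and Lemma 3.3(b), we can fix $L$ and $R$ so that, for large $k$ and each block $b$ with parameter $u$,

$$\pi_1\cdots\pi_b\ge e^{-(\Gamma(u)+\eta/4)k}.$$

Let $\varepsilon_b$ be the unconditional probability that a counted candidate in block $b$ is rejected. By Lemma 4.1, it is at most $e^{-(\eta+u)k+o(k)}$ in a contender block and at most $e^{(\delta-\eta-u)k+o(k)}$ in a window block. The slack conditions now give

$$\sum_b\frac{\varepsilon_b}{\pi_1\cdots\pi_b}\le e^{-\eta k/2+o(k)}<\frac12 .$$

Let $E_b$ be the event that $G_1,\dots,G_b$ occur and all their counted candidates are selected. Then $P(E_b)\ge\pi_bP(E_{b-1})-\varepsilon_b$, and hence

$$P(E_b)\ge\tfrac12\pi_1\cdots\pi_b>0.\tag{5}$$

On the last of these events, the number of selections is at least $k$ times the integral of the rate, less $O(\eta k)$. Let $\eta\to0$. ∎

**Proof of (1).** Use a single contender stage of rate $e$, and note that $I(e)=1$. ∎

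For $\nu>e$, write $\theta_\pm=\theta_\pm(\nu)$ and define

$$z_\pm=e^{\theta_\pm},\qquad d_-=\frac{\delta}{1-I(z_-)},\qquad d_+=\frac{\delta}{I(z_+)-1}.$$

A stage of rate $z_-$ and duration $d_-$ gains slack $\delta$. A stage of rate $z_+$ and duration $d_+$ spends it. Since $z_\pm=\nu\theta_\pm$ and $1-I(z)=z(1-\ln z)$,

$$(\nu-z_-)d_-=\delta/\theta_-,\qquad (z_+-\nu)d_+=\delta/\theta_+.\tag{6}$$

**Proof of (3).** Take $\nu=\mu_p$. By (6), the left side of (3) equals

$$z_-d_-+\mu_p(\alpha-d_--d_+)+z_+d_+.$$

If $d_-+d_+<\alpha$, apply Lemma 4.2 to three stages with rates $z_-,\mu,z_+$ and durations $d_-,\ \alpha-d_--d_+,\ d_+$. Then let $\mu\uparrow\mu_p$.

Otherwise, use the tangent inequality $I(z)-1\ge z-e$. It gives $z_-d_-+z_+d_+\le e(d_-+d_+)$. Since $\mu_p>e$, the displayed quantity is at most $e\alpha$, and (1) applies. ∎

### 4.3 A Bias That Appears Late

**Proof of (2).** Take $\nu=\mu_*$. By (6), we must show that

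$$z_-d_-+\mu_*(\alpha-d_-)\le1.$$

If $d_-\ge\alpha$, the left side is at most $z_-\alpha\le e\alpha$. So assume $d_-<\alpha$, and fix $\mu\in(2,\mu_*)$ and a small $\eta>0$. By Cramér's theorem, $P(\mathrm{Poi}(2L)\ge\mu L)>e^{-L}$ for all large $L$. Fix such an $L$, large enough for the proof of Lemma 4.2 as well.

*Before the bias is visible.* Run that proof for a contender stage of rate $z_-$ and duration $d_-$. The stage ends at depth $\sigma=(\alpha-\eta-d_-)k+O(1)$. By (5), there is an event $E$ on which $z_-d_-k-O(1)$ slots have been used, and whose unbiased probability is at least

$$e^{-(d_--\delta+\eta/4)k-O(1)}.$$

It is determined by the algorithm's coins and the observations up to time $e^{-\sigma}$.

Now impose $B_j$ with $j=\lceil e^\sigma\rceil$. Call the $j$ favorites the *first list*, and the next $J$ candidates the *second list*. The *schedule* $S$ records $J$ and the labels below the two lists. For each interview it also records the list to which the candidate belongs or, if there is none, the candidate's perceived position.

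Given $S$, the arrival orders within the two lists are independent and uniform. Independently of these orders, the true best heads the second list with probability $J/(J+j-1)$, and otherwise heads the first.

Call $S$ *good* if the following hold:

1. $J/j$ is within a factor 2 of $p/(1-p)$.
2. No member of either list arrives by time $e^{-\sigma}$.
3. At each time $t=e^{-\sigma+bL}\le1$ with integer $b\ge\sqrt k$, the number of arrivals from each list is within a factor $1\pm1/k$ of $t$ times its size.

The first condition has probability tending to 1. Given the first, the second has probability bounded below. Given both, the third has probability tending to 1 by Chebyshev's inequality, because there are $O(k)$ counts and each has mean at least of order $e^{\sqrt k}$.

These conditions involve only $J$ and the interview slots occupied by the lists. Conditional on them, the observations up to time $e^{-\sigma}$ have exactly the unbiased law. Consequently,

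$$P_{B_j}(E,\ S\text{ good})\ge e^{-(d_--\delta+\eta/4)k-O(1)}.$$

*After the bias is visible.* Skip $\lceil\sqrt k\rceil$ blocks, and continue laying blocks down to depth $\eta k$. In these blocks, count the records of each list. Given $S$, the $h$th arrival from a list is a record of that list with probability $1/h$, independently of the other arrivals.

For good $S$, the count in each block therefore converges to $\mathrm{Poi}(2L)$, uniformly as $k\to\infty$. It is at least $\mu L$ with conditional probability at least $e^{-L}$.

For good $S$, a list record in a block at depth $s$ is the true best with conditional probability at least $c(p)e^{-s}$. So the probability that $S$ is good and such a record is rejected is $O(e^sF_*)$. At depth $(\alpha-\eta-u)k$, this is at most $e^{(\delta-\eta-u)k+o(k)}$.

These are the same estimates as for a window stage with slack $\delta$. The induction leading to (5) applies, starting from the event $\{E,\ S\text{ good}\}$. It gives

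$$z_-d_-+\mu(\alpha-d_-)-O(\eta)\le1.$$

Let $\eta\to0$ and $\mu\uparrow\mu_*$. ∎

## 5 An Optimal Diversity Policy

### 5.1 The Paced Window Mechanism

We describe the mechanism in the infinite pool. To run it on $n$ candidates, assign them sorted independent uniform times. Then simulate infinitely many dummy candidates, ranked below all real ones, with independent labels and times. Selecting a dummy wastes a slot. Dummies do not affect which real candidates are contenders or minority contenders, so the guarantees below hold for every $n$.

Fix $\mu>\mu_p$. Take $p'$ from Lemma 3.3(a), and put $p''=(p+p')/2$. Let

$$a=\lfloor\alpha k\rfloor,\qquad \Delta=\delta a/\alpha,\qquad t_m=e^{m-a}\quad(0\le m\le a).$$

Let $N(m)$ be the number of selections made by time $t_m$. Define two *pacing lines*:

$$\ell_*(m)=\mu_*m-\frac{\Delta}{\theta_-(\mu_*)},\qquad \ell(m)=\mu m-\frac{\Delta}{\theta_-(\mu)}.$$

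While slots remain, the mechanism follows three rules.

- **Contenders.** Reject everyone up to time $t_0$, and select every contender afterwards.
- **Audit.** At each $t_m$ with $m<a$, sound an alarm if, for some $h\ge k^2$, the $h$ best perceived candidates so far include fewer than $p''h$ minority candidates. Once sounded, the alarm stays on.
- **Window.** The window is open during $(t_m,t_{m+1}]$ if $N(m)\le\ell_*(m)$ and, in addition, either $N(m)\le\ell(m)$ or the alarm is on. While it is open, select every minority contender as well.

**Theorem 5.1.** *Let $\mu>\mu_p$. Suppose (1) and (2) hold, and (3) holds with $\mu$ in place of $\mu_p$. Then, uniformly in $n$, the mechanism satisfies $F_0\le e^{-\alpha k+o(k)}$ and $F_*\le e^{-\beta k+o(k)}$.*

This proves sufficiency in Theorem 2.1. Indeed, if $(\alpha,\beta)$ satisfies (1)–(3), then by continuity $(1-\varepsilon)(\alpha,\beta)$ satisfies these hypotheses for some $\mu>\mu_p$. Let $\varepsilon\to0$ slowly with $k$.

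### 5.2 Analysis

We analyze the mechanism with its cap removed, and count $N(a)>k$ as a failure. The hypotheses give

$$k\ge ea,\qquad k\ge\ell_*(a),\qquad k\ge\ell(a)+\Delta/\theta_+(\mu).\tag{7}$$

Let $X(i,m)$ and $Y(i,m)$ count the contenders and the eligible candidates in $(t_i,t_m]$. All estimates below are uniform in $y$, $i$ and $m$.

An event is *negligible* if its probability is $e^{-\omega(k)}$. Put $g=k/\sqrt{\ln k}$. It is negligible for a Poisson or binomial variable of mean $O(\ln k)$ to exceed $g/2$.

The first lemma says that a word either triggers the audit or produces eligible candidates no faster than an almost unbiased pool does.

**Lemma 5.2.** *Without bias, the alarm is negligible. For every word $y$ and every $m<a$, at least one of the following holds:*

*(a) it is negligible that the alarm is off after the audit at $t_m$;*

*(b) $P\big(Y(i,m)\ge\mu(m-i)\big)\le e^{-(m-i)+o(k)}$ for all $i\le m$.*

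**Proof.** Without bias, the labels seen are i.i.d. in perceived order. Hoeffding's inequality and a union bound make the alarm probability $e^{-\Omega(k^2)}$.

Now fix $y$. Let $M(x)$ count the minority labels in its first $x$ positions, and put $x_0=\lceil2k^2/t_m\rceil$.

*Suppose $M(x)<p'x$ for some $x\ge x_0$.* Among the first $x$ positions, the number seen by $t_m$ is $\mathrm{Bin}(x,t_m)$. The number of minority candidates among those seen is $\mathrm{Bin}(M(x),t_m)$. By Chernoff bounds, except with probability $e^{-\Omega(k^2)}$, the first number is at least $k^2$ and the second is less than $p''$ times the first. This gives (a).

*Suppose $M(x)\ge p'x$ for all $x\ge x_0$.* Take independent minority and majority Poisson processes on the (value, time) quadrant, with intensities $p'$ and $1-p'$. Smaller values are better. Give the $h$th minority candidate of $y$ the strip of values $((h-1)/p',h/p']$ in the minority process. Define the majority strips in the same way, using $1-p'$.

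Represent each candidate by the earliest point of its strip. If that point has time $\tau$, let the candidate arrive at time $1-e^{-\tau}$. These arrival times are independent and uniform, as required.

A minority contender of $y$ is represented by a minority contender of the Poisson picture. A majority contender in position $x\ge x_0$ is represented by a point with value at most

$$\frac{x-M(x)}{1-p'}\le x\le\frac{M(x)}{p'}.$$

Every point of smaller value thus lies in its own strip or in the strip of a candidate above it. So it is represented by a contender.

On a bounded time horizon, the Poisson picture is the unbiased pool with minority probability $p'$. Since $t_m\le1/e$, the change of clock increases the length of $(t_i,t_m]$ by at most 1. Therefore

$$Y(i,m)\le Y'_{m-i+1}+Z,$$

where $Y'$ is the eligible count for $p'$, and $Z$ counts the contenders among the first $x_0$ positions up to time $t_m$.

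Those counted by $Z$ before time $1/x_0$ number at most a $\mathrm{Bin}(x_0,1/x_0)$ variable. The others number at most a Poisson variable of mean $\ln(t_mx_0)=O(\ln k)$. Hence $Z>g$ is negligible, and Lemma 3.3(a) gives (b). ∎

**Lemma 5.3.** *Let $y$ be fixed or i.i.d., let $m\le a$, and let $\lambda(i)=\nu i-\Delta/\theta_-(\nu)$ be either pacing line. Suppose that*

$$P\big(Y(i,m)\ge\nu(m-i)\big)\le e^{-(m-i)+o(k)}\qquad\text{for all }i\le m.$$

*Let $A$ be an event on which the window is closed during $(t_i,t_{i+1}]$ whenever $i<m$ and $N(i)>\lambda(i)$. Then*

$$P\big(A,\ N(m)>\lambda(m)\big)\le e^{\Delta-m+o(k)}.$$

**Proof.** Work on the event in question. If $N(i)>\lambda(i)$ for all $i\le m$, then $X(0,m)=N(m)>\lambda(m)$. By (4), this has probability at most $e^{\Delta-m}$.

Otherwise, let $i$ be the first index with $N(i)\le\lambda(i)$. The window has been closed up to $t_i$, so

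$$X(0,i)=N(i)\ge\lambda(i)-\nu,\qquad Y(i,m)\ge\nu(m-i).$$

For each fixed $i$, the two conditions on $X$ and $Y$ are independent by Lemma 3.1(b). Their probabilities are $O(e^{\Delta-i})$ and at most $e^{-(m-i)+o(k)}$. Sum over $i$. ∎

**Proof of Theorem 5.1.** *With bias.* Condition on the labels and on the true and perceived rankings. By Lemma 3.1(a) and (4), Lemma 5.3 applies to $\ell_*$ for every word, with $A$ the sure event. In particular,

$$P(N(a)>k)\le e^{\Delta-a+o(k)}.$$

The window is closed during $(t_m,t_{m+1}]$ only if $N(m)>\ell_*(m)$, or if the alarm is off and $N(m)>\ell(m)$. By Lemmas 5.2 and 5.3, this has probability at most $e^{\Delta-m+o(k)}$ for every word.

The true best arrives in $(t_m,t_{m+1}]$ with probability at most $e^{m+1-a}$. Given this, the history up to $t_m$ is that of the word with this candidate deleted, so the preceding bound still applies. The true best is selected if the window is open. It arrives before $t_0$ with probability $e^{-a}$. Summing over $m$ gives

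$$F_*\le e^{\Delta-a+o(k)}=e^{-\beta k+o(k)}.$$

*Without bias.* The true best is a contender, so $F_0\le e^{-a}+P(N(a)>k)$. Suppose $N(a)>k$. We may discard the negligible events that the alarm sounds or that $Y(m-1,m)>g$ for some $m$.

If $N(i)>\ell(i)$ for all $i<a$, the window never opens. Then $X(0,a)>ea$, which has probability at most $e^{-a}$.

Otherwise, let $m-1$ be the last index below $a$ with $N(m-1)\le\ell(m-1)$. Then $\ell(m)<N(m)\le\ell(m)+g$, and the window stays closed after $t_m$. By (7),

$$X(m,a)\ge\mu(a-m)+\Delta/\theta_+(\mu)-g.$$

For fixed $m$, this has probability at most $e^{-(a-m)-\Delta+o(k)}$ by (4). By Lemma 3.1, it is independent of the event that no alarm sounds before $t_m$ and $N(m)>\ell(m)$. That event has probability at most $e^{\Delta-m+o(k)}$, by Lemmas 3.3(a) and 5.3. The product is $e^{-a+o(k)}$, and summing over $m$ finishes the proof. ∎

## 6 Algorithm Selection

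### 6.1 Free Insurance

Inequality (2) reads approximately $1.18\alpha+3.13\beta\le1$. For the standard scenario $p=0.2$ of [1], numerical evaluation gives $\mu_p\approx4.232$, and (3) reads approximately $1.63\alpha+2.61\beta\le1$. Figure 1 lists the resulting corners. The efficient frontier is linear between them.

| Priority | $\alpha$ | $\beta$ |
|---|---|---|
| Best under the worst bias | 0.232 | 0.232 |
| Middle corner | 0.260 | 0.221 |
| Best without bias | 0.368 | 0.154 |

*Figure 1. Efficient corners of the polygon for $p=0.2$.*

**Corollary 6.1.** *For every $p$, the largest achievable $\beta$ is $1/\mu_*\approx0.232$, and the pair $(1/e,\,0.15)$ is achievable.*

**Proof.** Inequality (2) and $\alpha\ge\beta$ give $\beta\le1/\mu_*$. The pair $\alpha=\beta=1/\mu_*$ satisfies (1)–(3).

For the second claim, apply Theorem 5.1 with $\mu=\mu_*$. We have $1/\theta_-(\mu_*)=3.133\ldots$ and $1/\theta_+(\mu_*)=0.436\ldots$, so the left side of the modified (3) is less than $0.999$. That inequality implies (2). ∎

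The window mechanism of [1] selects all contenders after one fixed threshold, and all other minority contenders after a second one, until its slots run out. It offers no free insurance.

**Corollary 6.2.** *If window mechanisms with fixed thresholds, which may depend on $k$, achieve $(1/e,\beta)$, then $\beta=0$.*

**Proof.** Suppose $\beta>0$. The first threshold must be at depth at least $k/e-o(k)$. The second must be at depth at least $\beta k-o(k)$, as one sees by placing every majority candidate above every minority candidate.

Fix $0<\beta'<\beta$, $\mu\in(e,\mu_p)$, and a small $\eta>0$. Without bias, lay contender blocks of rate $e$ from depth $(1/e-\eta)k$ to depth $\beta'k$. Then lay window blocks of rate $\mu$ down to depth $\eta k$. For a suitable $L$, their events all occur with probability at least $e^{-(1/e-\eta)k}$.

The mechanism then tries to select at least $(1+(\mu-e)\beta'-O(\eta))k>k$ candidates before time $e^{-\eta k}$. Given this history, the true best is still to come with probability at least $1/2$. This contradicts $\alpha=1/e$. ∎

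### 6.2 A Prior Probability of Bias

In [1], bias is present with probability $q$. If it may then take any form, the natural risk is $(1-q)F_0+qF_*$.

**Corollary 6.3.** *Fix $\delta>0$ and let $q=e^{-\delta k}$. As $n\to\infty$ and then $k\to\infty$, the least possible risk is*

$$e^{o(k)}\max\left\{e^{-k/e},\ q^{\gamma_*}e^{-k/\mu_*},\ q^{\gamma_p}e^{-k/\mu_p}\right\},$$

*where*

$$\gamma_*=\frac1{\mu_*\theta_-(\mu_*)}\approx0.727,\qquad \gamma_p=\frac1{\mu_p}\left(\frac1{\theta_-(\mu_p)}-\frac1{\theta_+(\mu_p)}\right).$$

**Proof.** The risk can be made at most $e^{-\alpha k+o(k)}$ exactly when $(\alpha,\max\{\alpha-\delta,0\})$ is achievable. When $\delta\ge\alpha$ we have $d_-\ge\alpha$, so the arguments of Section 4 show that (1) implies (2) and (3). In all cases, then, it suffices to solve (1)–(3) for $\alpha$ with the given $\delta$. ∎

## 7 Conclusion

### 7.1 Discussion

The three constraints describe three ways to run out of slots. In (1), contenders simply keep arriving. In (2), the algorithm spends slots while everything looks unbiased, and only then meets the evaluator's favorites. In (3), there is no bias at all. A quiet start obliges the algorithm to protect minority candidates, that protection turns out to be expensive, and a burst of contenders follows.

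Part of the insurance is free because the algorithm keeps slots in reserve for rare runs with many contenders. On most runs that reserve would go unused. The paced window spends it on minority candidates only while the run is going well.

### 7.2 Further Exploration

Our results concern exponents. They do not identify the best mechanism for a small shortlist such as $k=7$, and the $o(k)$ terms remain to be determined. We have also assumed that the direction of the bias is known and that the bias ignores the arrival order. It would be interesting to know how the polygon changes when either assumption is dropped.

## Appendix

### A. Proof of Lemma 3.2

Put $w=1-p$. Let $u_r(s)$ be the expectation of $z^{Y_s}$ started from state $r$, and let

$$v(s)=Ez^{Y_s}=\sum_r pw^ru_r(s).$$

By Lemma 3.1(a), $v(s)\le e^{2(z-1)s}$. So for $\lambda>2(z-1)$, the Laplace transforms $\hat u_r(\lambda)$ are finite, and $U(x)=\sum_r\hat u_rx^r$ converges on $[0,w]$. Conditioning on the first transition gives

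$$(\lambda+r+1)\hat u_r=1+w(r+z)\hat u_{r+1}+pz\sum_{i\le r}\hat u_i.$$

For $0<x<w$, it follows that

$$(w-x)U'+\left[\frac{w(z-1)}x+\frac{pz}{1-x}-\lambda-1\right]U=\frac{w(z-1)\hat u_0}x-\frac1{1-x}.\tag{8}$$

Put $\kappa=\lambda-2(z-1)>0$. Multiplying the left side by $x^{z-1}(1-x)^z(w-x)^{\kappa-1}$ produces the derivative of $x^{z-1}(1-x)^z(w-x)^\kappa U$. That function vanishes at $0$ and at $w$. Hence

$$w(z-1)\hat u_0\int_0^wx^{z-2}(1-x)^z(w-x)^{\kappa-1}dx=\int_0^wx^{z-1}(1-x)^{z-1}(w-x)^{\kappa-1}dx.$$

Let $c=\lambda-(z-1)$ and $\Phi={}_2F_1(-z,z-1;c;w)$. Euler's integral formula gives the first identity below. The second follows by letting $x\uparrow w$ in (8), where $(w-x)U'\to0$ by dominated convergence.

$$\hat u_0=\frac{{}_2F_1(1-z,z;c+1;w)}{c\,\Phi}=-\frac{\partial_w\Phi}{z(z-1)\Phi},\qquad \hat v=\frac{1-p(z-1)\hat u_0}{\kappa}.$$

Both expressions are meromorphic for $\operatorname{Re}c>0$. At $c=z-1$ we have $\Phi=(1-w)^z$, so the apparent pole of $\hat v$ at $\kappa=0$ is removable. For $c>z-1$, Euler's integral shows that $\Phi>0$.

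As a function of $w$, $\Phi$ is a nonzero solution of a second-order linear equation that is regular on $(0,1)$. So $\Phi$ and $\partial_w\Phi$ cannot vanish together. The poles of either transform at real $c>0$ are therefore exactly the positive zeros of $\Phi$.

Next we bound $v$ from below. Minority arrivals of relative rank two form a Poisson process of rate $p$, independent of the contenders and their labels. They are eligible whenever the current leader is a majority candidate. Let $X_s$ count the contenders in the interval, and let $D$ be the length during which the leader is a majority candidate. Given the contender times, $D$ has mean $ws$. By Jensen's inequality,

$$v(s)\ge E\big[z^{X_s}e^{p(z-1)D}\big]\ge e^{(z-1)(1+pw)s}.$$

We now use Landau's theorem [15, Ch. II, §5]: the Laplace transform of a nonnegative function is analytic to the right of its abscissa of convergence, and singular at that abscissa. For the nondecreasing functions $v$ and $u_0$, the abscissa equals the upper exponential growth rate.

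The abscissa of $\hat v$ is at least $(z-1)(1+pw)$. Thus $\Phi$ has a largest positive zero, which lies in $[pw(z-1),z-1)$. Both abscissae equal $z-1$ plus this zero. ∎

### B. Proof of Lemma 3.3

**(a)** Choose $z>1$ with $z+c_p(z)<\mu\ln z$. The zeros in question are at most $z-1$, and $\Phi$ is jointly continuous for $c>0$ and $0<w<1$. So the same strict inequality holds for some $p'<p$ close to $p$. For both probabilities, Lemma 3.2 gives $Ez^{Y_s}\le Ce^{(\mu\ln z-1)s}$. Apply Markov's inequality with $\theta=\ln z$.

**(b)** For integers $s\ge1$, let $f(s,x)=P^0(Y_s\ge x,\ r_s=0)$. This is positive, and the Markov property gives

$$f(s+s',x+x')\ge f(s,x)f(s',x').$$

By Fekete's lemma, for $\nu\ge0$ the limit

$$\psi(\nu)=\lim_{s\to\infty}-\frac1s\ln f(s,\nu s)$$

exists, is finite, and equals the infimum over $s$. The function $\psi$ is nondecreasing and midpoint convex, hence convex. From any state, the chain is at $0$ one unit later with probability at least $p(1-1/e)$. In particular, $\psi(0)=0$.

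Suppose $\psi(\mu)\ge1$. Then a supporting line at $\mu$ has some slope $\theta>0$, and

$$f(s,x)\le e^{-s\psi(x/s)}\le e^{(\theta\mu-1)s-\theta x}.$$

For $0<\theta'<\theta$, summing over integers $x\ge0$ gives

$$E^0\big[e^{\theta'Y_s};\,r_s=0\big]=O\big(e^{(\theta\mu-1)s}\big).$$

Appending one unit of time removes the restriction $r_s=0$ at the cost of a constant factor. Lemma 3.2 with $z=e^{\theta'}$ then gives $\mu_p\le\theta\mu/\theta'$. Letting $\theta'\uparrow\theta$ contradicts $\mu<\mu_p$.

Hence $\psi(\mu)<1$, and $f(L,\mu L)>e^{-L}$ for all large integers $L$. The chain is almost surely bounded on $[0,L]$, so a sufficiently large $R$ preserves the strict inequality. ∎
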